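\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{T}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{D}{Definition}
\newtheorem{LL}{Lemma}
\newcommand{\pr}{{\rm pr}}
\newcommand{\sce}{{\rm sce}}
\newcommand{\h}{\mathbf h}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\bA}{\mathbf A}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}

\begin{document}

\title{\bf No Exponential Curse of Horizon for Linear Net Effects in Stationary Mixing Treatment Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ units that each receive $T$ binary treatments, with time-dependent covariates in between, no unmeasured confounders and one outcome at the end. Let the net effect of each treatment be linear in a fixed set of bounded features of the recent history, with coefficients that change freely over time. In this article, we determine how precision depends on $T$ when treatments and covariates follow a stationary process with geometric uniform mixing, the assignment is Markov, and the outcome has a bounded conditional second moment. The covariates need not be Markov. For every such process, with constants that depend on the process and up to logarithmic factors in the rates, we show that (1) finitely many averaged point effects per time control the point effects on all histories, however rare, (2) the minimax error for the hardest net effect is either $N^{-1/2}$ or $(T/N)^{1/2}$, and (3) every sequential causal effect with known weights on the net effects has error at most $(T/N)^{1/2}$. One least squares estimate attains these rates if the assignment is known or the covariates take finitely many values. In the first case of (2) it needs no restriction on $T$, and in the second it needs $N$ to exceed $T$ by a logarithmic factor. In contrast, the asymptotic variance of the usual recursive $g$-estimate grows exponentially in $T$ when a certain winding number is nonzero. For illustration, we exhibit this failure in a completely randomized trial.
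\end{abstract}

\section{Introduction}

In chronic care and in many economic settings, a treatment decision is taken again and again before the outcome is measured. The covariates recorded along the way respond to earlier treatments and guide later ones. The number of histories grows exponentially with the length $T$ of the sequence, and the share of units that follow a given regime typically falls exponentially. This is often called the curse of horizon. One would like to know whether a model for the treatment effects alone can remove it.

Robins (1994, 1997, 2004) introduced structural nested mean models for the net (blip) effects of treatments and estimated them by $g$-estimation. For later developments see Vansteelandt \& Joffe (2014) and Lewis \& Syrgkanis (2021). Yin \& Wang (2014) wrote the point effect of each treatment as a linear combination of the present and later net effects. They estimated the net effects by regression on the strata of a Markov assignment, and argued that consistency survives in long sequences; see also Wang \& Yin (2020). These methods invert a triangular system with $T$ blocks. For fixed $T$ the system is invertible, but this does not tell us how the inverse grows with $T$.

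Work on reinforcement learning gives reason for caution. Polynomial dependence on $T$ is available when the observed state is Markov (Kallus \& Uehara 2020). With a hidden state and no model for the effects, mixing yields only rates slower than the parametric one (Hu \& Wager 2023). A correct model for the value function leaves an exponential lower bound in the worst case (Wang, Foster \& Kakade 2021; Jia et al.\ 2024). Sekhari et al.\ (2021) extrapolate from short runs to long ones by a linear recursion, under transitions of low rank. We know of no result that gives the dependence on $T$ of the minimax error in a structural nested model for a given non-Markov process.

In this article, we obtain such a result for linear net effects under every stationary process with geometric uniform mixing and a Markov assignment. Up to logarithms, the sample size needed for the hardest net effect is either bounded in $T$ or proportional to $T$. The usual estimates can nevertheless have exponentially large variance. A stratification that suffices to remove confounding need not suffice for stable inversion, but finitely many further instruments always do.

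Two ideas are borrowed from deconvolution. Winding numbers govern the stability of Toeplitz systems (B\"ottcher \& Silbermann 1999), and several filters without a common zero can be inverted jointly when none can be inverted alone (Miyoshi \& Kaneda 1988). In deconvolution the absence of common zeros is an assumption. Here the causal structure excludes common zeros inside the unit disc and limits the harm done by those on its boundary.

Section 2 gives the notation and assumptions. Section 3 shows that averaged point effects control all point effects and derives the dichotomy. Section 4 gives the estimate, the lower bound and the instability of fixed instruments. Section 5 contains three analytical examples, and Section 6 contains remarks. The proofs are in Supplementary Material A.

\section{Background and Notation}

\subsection{Net effects and sequential causal effects}

In period $t$ a treatment $z_t\in\{0,1\}$ is followed by a covariate vector $\x_t$, which may be discrete or continuous. The value $z_t=0$ is the control. The $d$ periods before time $t$ form the window
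$$
\w_t^d=(z_{t-d},\x_{t-d},\ldots,z_{t-1},\x_{t-1}).
$$
We fix $r\ge1$ and record the $r$ periods before time 1 as baseline covariates. The history at time $t\geq 1$ is thus $\h_t=\w_t^{t-1+r}$. The data are $N$ independent copies of $(\h_T,z_T,y)$, where $y$ is the outcome. We write
$$
e_t=\pr(z_t=1\mid \h_t),\qquad \varepsilon_t=z_t-e_t .
$$

A regime $\ba$ specifies a probability $a_t(\h_t)\in[0,1]$ of active treatment at each time. Static sequences, dynamic sequences and the observed assignment are all regimes. Let $E^{\ba}$ denote expectation when each $e_t$ is replaced by $a_t$ and the conditional distributions of the covariates and the outcome are kept. Let $E^{\mathbf 0}(\cdot\mid\h_t,z_t)$ refer to control at all times after $t$.

We assume consistency, no unmeasured confounders and positivity. The $G$-formula (Robins 1986, 1997) then identifies the sequential causal effect as
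$$
\sce(\ba,\bb)=E^{\ba}(y)-E^{\bb}(y),
$$
and the net effect of $z_t$ on history $\h_t$ as
\begin{equation}\label{net}
E^{\mathbf 0}(y\mid \h_t,z_t=1)-E^{\mathbf 0}(y\mid \h_t,z_t=0).
\end{equation}

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] {\it Markov assignment.} We have $e_t=e(\w_t^r)$ for a function $e$ with $0<e<1$.

\item[(A2)] {\it Pattern of net effects.} The net effect (\ref{net}) equals $g_t'\phi_t$. Here $g_t=g(\w_t^r)\in\mathbb R^K$ is a known bounded function, $E(g_tg_t')$ is nonsingular, and $\phi=(\phi_1,\ldots,\phi_T)\in\mathbb R^{KT}$ is unknown.

\item[(A3)] {\it Stationarity and geometric uniform mixing.} The treatments and covariates are a stretch of a strictly stationary process $(z_t,\x_t)$, $t\in\mathbb Z$. There are $B<\infty$ and $0<\rho<1$ such that, for every $k\ge1$ and every event $F$ determined by the periods $k,k+1,\ldots$,
$$
|\pr\{F\mid (z_s,\x_s),\,s\le0\}-\pr(F)|\le B\rho^k\quad\mbox{almost surely}.
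$$

\item[(A4)] {\it Scale of the outcome.} We have $E(y^2\mid\h_T,z_T)\le\sigma^2$.
\end{itemize}

If $r=1$ and $g_t$ lists the indicators of the strata $(z_{t-1},\x_{t-1})$, then (A1) and (A2) describe the Markov setting of Yin \& Wang (2014, Section 4.3), with no equalities imposed between net effects at different times.

Assumption (A3) holds for every function of a stationary, uniformly ergodic Markov chain (Bradley 2005). It therefore allows hidden states, and covariates that are not Markov of any order. It concerns the observed assignment only, and nothing is assumed about mixing under other regimes. The dependence of $y$ on the covariates is restricted only by (A2) and (A4).

We call the distribution of the process in (A3), together with $r$ and $g$, the {\bf mechanism}. It is held fixed, whereas the conditional distribution of $y$ may change with $T$. The letters $c$ and $C$ denote positive constants that depend only on the mechanism and on the instruments introduced below. They never depend on $T$, $N$ or the outcome. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum. Assumptions (A1)--(A4) are in force except in Section 5.3.

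\section{Point Effects and Net Effects in Long Sequences}

\subsection{Point effects as a filter of net effects}

The point effect of $z_t$ on a variable $Y$ is
$$
\theta_t(Y)=E(Y\mid\h_t,z_t=1)-E(Y\mid\h_t,z_t=0).
$$
Define the row vectors $c_{t,k}=\theta_t(z_{t+k}g_{t+k}')$ for $k\ge0$. They are functions of $\h_t$ and describe how one treatment changes the later ones. We have $c_{t,0}=g_t'$, and (A3) gives $|c_{t,k}|\le C\rho^k$. For $v=(v_1,\ldots,v_T)\in\mathbb R^{KT}$ put
\begin{equation}\label{Delta}
\Delta_t(v)=\sum_{k=0}^{T-t}c_{t,k}v_{t+k},\qquad q_t(\ba)=E^{\ba}(z_tg_t).
\end{equation}

\begin{LL}\label{lem}
(i) An outcome satisfying (A4) has the net effects $g_t'\phi_t$ at all times if and only if $\theta_t(y)=\Delta_t(\phi)$ at all times. In that case
\begin{equation}\label{sce}
\sce(\ba,\bb)=\sum_{t=1}^T\{q_t(\ba)-q_t(\bb)\}'\phi_t .
\end{equation}
(ii) For all $v$, $\ba$ and $\bb$,
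$$
\max_t|v_t|+\Big|\sum_{t=1}^T\{q_t(\ba)-q_t(\bb)\}'v_t\Big|\le C\sum_{t=1}^T\|\Delta_t(v)\|_\infty .
$$
\end{LL}

Part (i) is known (Robins 1994; Yin \& Wang 2014). Part (ii) follows from the $G$-formula in terms of point effects (Wang \& Yin 2020), which is related to the performance difference lemma of Kakade \& Langford (2002).

The difficulty lies in the supremum in (ii). It runs over all histories, including long runs of controls that no sample of moderate size will contain. The data inform us only about averages of point effects.

\subsection{Averaged point effects control all point effects}

Let $\psi_0=g$ and $d_0=r$. For $j\ge1$ let $\psi_j$ be a real function of a window of depth $d_j$, where $r\le d_j\le r+j$ and $|\psi_j|\le1/j$. We call these functions instruments and write $\psi_{j,t}=\psi_j(\w_t^{d_j})$. The instruments available at time $t$ have indices in
$$
J_t=\{j\ge0:d_j\le t-1+r\}.
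$$
We require the list to be complete: if $f$ is bounded and $E\{\psi_{j,t}f(\h_t)\}=0$ for all $j\ge1$ in $J_t$, then $f(\h_t)=0$ almost surely. The indicators of rational rectangles of all depths, suitably ordered and scaled, are complete for every mechanism. For discrete covariates one can use the indicators of strata.

For $j\in J_t$, the matrix
\begin{equation}\label{Ajk}
A^j_k=E(\psi_{j,t}\,\varepsilon_t\,z_{t+k}g_{t+k}')=E\{\psi_{j,t}\,e_t(1-e_t)\,c_{t,k}\}
\end{equation}
does not depend on $t$, by stationarity. The averaged point effects are
$$
\bar\Delta^j_t(v)=E\{\psi_{j,t}\,e_t(1-e_t)\,\Delta_t(v)\}=\sum_{k=0}^{T-t}A_k^jv_{t+k}.
$$
By Lemma \ref{lem}, $\bar\Delta_t^j(\phi)=E(\psi_{j,t}\varepsilon_ty)$, which is estimated by a sample mean. Let $\bA_L$ be the matrix that maps $v$ to the list of all $\bar\Delta^j_t(v)$ with $t\le T$, $j\in J_t$ and $j\le L$. Finally put
$$
\|v\|_T^2=\sum_{t=1}^TE\{e_t(1-e_t)\Delta_t(v)^2\}.
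$$

\begin{T}\label{t1}
There are an integer $m$ and a number $R>1$, both independent of $T$, such that for all $T$, $v$ and $t\le T$,
\begin{equation}\label{key}
\|\Delta_t(v)\|_\infty\le C\Big\{\sum_{j\in J_t,\ 1\le j\le m}|\bar\Delta_t^j(v)|+\sum_{k=0}^{T-t}R^{-k}|\bar\Delta^0_{t+k}(v)|\Big\}.
\end{equation}
Consequently, for all $L\ge m$ and with constants independent of $L$,
\begin{equation}\label{equiv}
\|v\|_T^2\le\sum_{t=1}^T\|\Delta_t(v)\|_\infty^2\le C|\bA_Lv|^2,\qquad |\bA_Lv|^2\le C\|v\|_T^2 .
\end{equation}
\end{T}

Thus two members of the pattern cannot differ much on rare histories while agreeing closely on a fixed number of averages per time. The pattern has dimension $KT$, yet the constants do not grow with $T$.

\subsection{A dichotomy}

By Lemma \ref{lem} and (\ref{equiv}), $\|\cdot\|_T$ is a norm. For a linear contrast $\ell'\phi$, define the variance factor
$$
V_T(\ell)=\sup_{v\ne0}\frac{(\ell'v)^2}{\|v\|_T^2}.
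$$
Section 4 shows that $\sigma\{V_T(\ell)/N\}^{1/2}$ is the minimax error, up to a logarithmic factor, once $N$ exceeds $T$ by such a factor.

\begin{D}
Let $C_t(\omega)=\sum_{k\ge0}c_{t,k}\omega^k$. The mechanism is {\bf resonant} if there are $\omega\in\mathbb C$ with $|\omega|=1$ and a nonzero $u\in\mathbb C^K$ such that $C_t(\omega)u=0$ almost surely for every $t\ge1$.
\end{D}

Resonance means that some undamped wave of net effects is exactly offset, on every history, by the changes it meets in the later treatments.

\begin{T}\label{t2}
(i) For every mechanism, $V_T(\ell)\le CT$ whenever $\ell'\phi$ is a component of some $\phi_t$ or a sequential causal effect (\ref{sce}).

(ii) If the mechanism is not resonant, then $c|\ell|^2\le V_T(\ell)\le C|\ell|^2$ for every $\ell$.

(iii) If the mechanism is resonant, then $V_T(\ell)\ge cT$ for some component $\ell'\phi$ of $\phi_1$.

(iv) If one component of $g$ is the constant 1, then $V_T(\ell)\ge cT$ for the effect of always treating relative to never treating.
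\end{T}

In case (ii), every contrast has the same order of variance as with $KT$ orthonormal regressors. Treatment-confounder feedback then costs at most a constant factor. A simple condition ensures this case.

\begin{PP}\label{p1}
Suppose that there is a finite measure $\nu$ on $\mathbb R^K$, with nonsingular second moment matrix, such that $\pr(g_{t+1}\in\cdot\mid\h_t,z_t)\ge\nu(\cdot)$ almost surely for all $t\geq 1$. Then the mechanism is not resonant.
\end{PP}

The condition holds if there is no effect modification, that is, if $g=1$. It also holds if $g_t$ depends only on a finite-valued $\x_{t-1}$, each of whose values has conditional probability bounded away from zero given the past.

\section{Estimating Net Effects and Sequential Causal Effects}

\subsection{Least squares on averaged point effects}

Split the units into two halves and put $L=\lceil\log^2(NT)\rceil$.

First, we use the first half to obtain an estimate $\hat e$ with
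\begin{equation}\label{ehat}
\sup|\hat e-e|=O_p\{(NT)^{-1/2}\},
\end{equation}
the supremum being over the support of $\w_t^r$. If the assignment is known, we take $\hat e=e$. If the covariates take finitely many values, we take the proportion treated in each stratum $\w_t^r$, pooled over time. By (A3) pooled frequencies have variance at most $C/(NT)$, so (\ref{ehat}) holds.

Second, still in the first half, we estimate $A^j_k$ for $j,k\le L$. We average $\psi_{j,t}(z_t-\hat e_t)z_{t+k}g_{t+k}'$ over the units and over all $t$ with $j\in J_t$ and $t+k\le T$. Inserting these averages into $\bA_L$, and zero for the lags $k>L$, gives a matrix $\hat\bA$.

Third, in the second half, we average $\psi_{j,t}(z_t-\hat e_t)y$ over the units, for each $t\le T$ and each $j\le L$ in $J_t$. Call the resulting vector $\hat\Theta$. The estimate $\hat\phi$ is a minimizer of $|\hat\Theta-\hat\bA\phi|^2$.

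The procedure uses no products of inverse probabilities and no model for the covariates. It does not require knowledge of $m$, of $\rho$, or of whether the mechanism is resonant.

\subsection{Upper and lower bounds}

\begin{T}\label{t3}
Assume (\ref{ehat}). Let $N\to\infty$, and let $T$, $\ell$, $\sigma$ and the conditional distribution of the outcome vary with $N$. If the mechanism is not resonant, or if $T(\log N)^6/N\to0$, then
$$
\ell'(\hat\phi-\phi)=O_p\big[\sigma(\log N)^3\{V_T(\ell)/N\}^{1/2}\big].
$$
If the mechanism is not resonant and $T\ge(\log N)^6$, the factor $(\log N)^3$ can be omitted.
\end{T}

\begin{T}\label{t4}
Fix $N$, $T$, $\sigma$ and $\ell$, and consider any estimate of $\ell'\phi$, even one that uses knowledge of the mechanism. For some conditional distribution of the outcome satisfying (A2) and (A4), its error is at least
$$
c\,\sigma\{V_T(\ell)/\max(N,T)\}^{1/2}
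$$
with probability at least $1/4$. For a component of any $\phi_t$, the statement also holds with the bound $c\,\sigma N^{-1/2}$.
\end{T}

Take $\sigma=1$ and ignore logarithms. Without resonance, each net effect is estimated at the optimal rate $N^{-1/2}$, however fast $T$ grows with $N$. With resonance, the optimal rate for the hardest net effect is $(T/N)^{1/2}$. In both cases each contrast (\ref{sce}) is estimated at the rate $(T/N)^{1/2}$ or better. By Theorem \ref{t2}(iv), this last rate cannot be improved in general.

Formula (\ref{sce}) needs the weights $q_t$, which Yin \& Wang (2014) also treat as given. They are known for all static sequences when $g=1$, and they vanish for the control sequence. For the observed assignment, $q_t=E(z_tg_t)$ has a pooled estimate with error $O_p\{(NT)^{-1/2}\}$. The proof of Theorem \ref{t3} shows that $\sum_t\hat\phi_t=O_p(\sigma T)$, so using this estimate preserves the rate $(T/N)^{1/2}$. We do not study the estimation of $q_t(\ba)$ for other regimes.

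\subsection{Instability of estimates with fixed instruments}

Suppose that $e$ is known. Let $\Psi_t$ be a fixed finite vector of bounded functions of windows, each used at the times when it is available. Define $A_k^\Psi$ as in (\ref{Ajk}) and put $A^\Psi(\omega)=\sum_kA^\Psi_k\omega^k$. A $g$-estimate with the instruments $\Psi$ sets to zero the sample mean of
\begin{equation}\label{gest}
\sum_{t=1}^T\Gamma_t\Psi_t\varepsilon_t\Big\{y-\sum_{s\ge t}z_sg_s'\phi_s-f_t(\h_t)\Big\}.
\end{equation}
The $f_t$ are bounded functions. The $\Gamma_t$ are any nonrandom matrices with $KT$ rows for which the expected equations are nonsingular. The usual backward recursion has $\Psi_t=g_t$ and solves the equations for $t=T,T-1,\ldots,1$ in turn. Its transfer matrix is $A^0(\omega)=\sum_kA^0_k\omega^k$.

\begin{T}\label{t5}
Let $y$ be independent of the treatments and covariates, with mean zero and variance $\sigma^2$. For a $g$-estimate $\tilde\phi$, let $\Sigma_T$ be the asymptotic covariance matrix of $N^{1/2}\tilde\phi_1$ as $N\to\infty$ with $T$ fixed.

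(i) If $A^\Psi(\omega)u=0$ for some $u\ne0$ and $0<|\omega|<1$, then ${\rm tr}\,\Sigma_T\ge c\,\sigma^2|\omega|^{-2T}$ for every choice of the $\Gamma_t$ and $f_t$.

(ii) Consider the backward recursion with $f_t=0$, and suppose that $\det A^0$ has no zero on the unit circle. If the image of the circle under $\det A^0$ has winding number zero about the origin, then $\Sigma_T$ is bounded in $T$. Otherwise ${\rm tr}\,\Sigma_T$ grows at least exponentially.
\end{T}

The criterion does not involve the outcome. It also applies to the regression of Yin \& Wang (2014) on Markov strata, when the net effects may differ between times. Under the distribution in Theorem \ref{t5}, each estimated point effect is a constant multiple of the sample mean of $\varepsilon_ty$ times a stratum indicator, up to $o_p(N^{-1/2})$. Their estimate is therefore asymptotically of the form (\ref{gest}).

\section{Illustration}

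\subsection{A randomized trial in which the usual estimates fail}

Let all $\eta_t$ and $\zeta_t$ be independent random signs, with $E(\eta_t)=0$ and $E(\zeta_t)=\beta\in(2/3,1)$. For an integer $n\ge1$ define
$$
x_t=-\zeta_t\,{\rm maj}(\eta_t,\eta_{t-n},\eta_{t-2n}),\qquad 2z_t-1=\eta_tx_{t-1},
$$
where ${\rm maj}(a,b,c)=(a+b+c-abc)/2$ is the majority of three signs. Given the past, $z_t$ is a fair coin, so this is a completely randomized trial. The covariate responds to three treatment-by-covariate interactions $\eta_s=(2z_s-1)x_{s-1}$. The process is stationary and finitely dependent, so (A3) holds. Take $r=1$, $g_t=(1,x_{t-1})'$ and $u=(0,1)'$.

Let $\psi$ be a bounded function of $\w_t^d$. Since $\varepsilon_t=\eta_tx_{t-1}/2$,
$$
4A^\psi_0u=E(\psi x_{t-1}),\qquad 4A^\psi_ku=E(\psi x_{t-1}\eta_tx_{t+k-1})\quad(k\ge1).
$$
In the expansion of $x_{t+k-1}$, a monomial contributes only if it contains $\eta_t$ and no later $\eta_s$. Hence
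\begin{equation}\label{ex}
4A^\psi(\omega)u=E(\psi x_{t-1})\,p(\omega)+\frac{\beta\omega}2E(\psi x_{t-1}\eta_{t-n}\eta_{t-2n}),
\end{equation}
where $p(\omega)=1-\beta(\omega+\omega^{n+1}+\omega^{2n+1})/2$. As $p(0)>0>p(1)$, the polynomial $p$ has a root $\omega_*$ in $(0,1)$.

First let $n=1$ and $\beta=0.9$. The last term of (\ref{ex}) vanishes for $\psi=x_{t-1}$ by independence. It vanishes for $\psi=1$ by the symmetry that reverses all $\eta_s$. So $A^0(\omega_*)u=0$, with $\omega_*\approx0.8573$. By Theorem \ref{t5}, the asymptotic variance of the backward recursion is at least $c\,\sigma^2(1.36)^T$.

Next fix any depth $d$ and let $n\ge d+2$. Then $\psi x_{t-1}$ involves $\eta_s$ only for $s\equiv t-1,\ldots,t-d-1$ modulo $n$. The last term of (\ref{ex}) therefore vanishes for every $\psi$ of depth $d$, and every $g$-estimate with such instruments has exponentially large variance. The case $d=1$ covers the regression on the strata $(z_{t-1},x_{t-1})$. It follows that no single depth is adequate for all mechanisms.

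In all these trials $x_t$ takes each value with conditional probability at least $(1-\beta)/2$. By Proposition \ref{p1} and Theorem \ref{t3}, the estimate of Section 4.1 has error $O_p\{\sigma N^{-1/2}(\log N)^3\}$ for each net effect, whatever the length of the sequence.

\subsection{A resonant mechanism}

Let the treatments be fair coins, and let an active treatment switch a state $x_t=(-1)^{z_t}x_{t-1}\in\{-1,1\}$. In the stationary version the $x_t$ are independent fair signs. Take $g_t=x_{t-1}$. Then $c_{t,0}=x_{t-1}$, $c_{t,1}=-x_{t-1}$ and $c_{t,k}=0$ for $k\ge2$. Thus $C_t(\omega)=x_{t-1}(1-\omega)$, which vanishes at $\omega=1$. Both cases of the dichotomy therefore occur.

\subsection{A process that is not stationary}

Let the treatments be fair coins, and let $x_t=\prod_{s=1}^t(1-z_s)$ indicate that the unit has not yet been treated, with $x_0=1$. Let $y=\pm1$ have conditional mean $-\lambda x_T$, where $0\le\lambda\le1$. The net effect is $\lambda x_{t-1}$ at every time. The parameter $\lambda$ affects the data only on an event of probability $2^{-T}$, so it cannot be estimated consistently if $N2^{-T}\to0$.

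Here the pattern has one parameter, the covariates are binary and the assignment is Markov. These conditions alone do not give consistency in long sequences, and (A3) cannot simply be dropped.

\section{Concluding Remarks}

Under (A1)--(A4), a linear pattern of net effects removes the exponential cost of a long treatment sequence. The variance factor of a net effect or a sequential causal effect is at most of order $T$. That of a net effect is bounded unless the mechanism is resonant. Exponential variance in this setting is caused by the choice of instruments, and a least squares estimate with a slowly growing list of instruments avoids it.

The results concern each mechanism separately. The constants come from an argument in a finite-dimensional space and are not explicit, and we do not claim that they are uniform over mechanisms. The upper and lower bounds differ by a logarithmic factor, except in the case noted in Theorem \ref{t3}. We have not treated nonlinear patterns, such as those for optimal regimes, or the estimation of the weights $q_t(\ba)$ of general dynamic sequences.

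\section*{References}
\begin{description}\small
\item B\"ottcher, A. \& Silbermann, B. (1999). {\it Introduction to Large Truncated Toeplitz Matrices}. Springer.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\it Probability Surveys} 2, 107--144.
\item Hu, Y. \& Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. {\it Annals of Statistics} 51, 1561--1585.
\item Jia, Z., Rakhlin, A., Sekhari, A. \& Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
\item Kakade, S. \& Langford, J. (2002). Approximately optimal approximate reinforcement learning. {\it International Conference on Machine Learning}.
\item Kallus, N. \& Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. {\it Journal of Machine Learning Research} 21(167).
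\item Lewis, G. \& Syrgkanis, V. (2021). Double/debiased machine learning for dynamic treatment effects via $g$-estimation. arXiv:2002.07285.
\item Miyoshi, M. \& Kaneda, Y. (1988). Inverse filtering of room acoustics. {\it IEEE Transactions on Acoustics, Speech, and Signal Processing} 36, 145--152.
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. {\it Mathematical Modelling} 7, 1393--1512.
\item Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. {\it Communications in Statistics, Theory and Methods} 23, 2379--2412.
\item Robins, J. M. (1997). Causal inference from complex longitudinal data. In {\it Latent Variable Modeling and Applications to Causality}, 69--117. Springer.
\item Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In {\it Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer.
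\item Rudin, W. (1987). {\it Real and Complex Analysis}, 3rd ed. McGraw-Hill.
\item Sekhari, A., Dann, C., Mohri, M., Mansour, Y. \& Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. {\it Advances in Neural Information Processing Systems} 34.
\item Vansteelandt, S. \& Joffe, M. (2014). Structural nested models and $G$-estimation: the partially realized promise. {\it Statistical Science} 29, 707--731.
\item Wang, R., Foster, D. P. \& Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? {\it International Conference on Learning Representations}.
\item Wang, X. \& Yin, L. (2020). New $G$-formula for the sequential causal effect and blip effect of treatment in sequential causal inference. {\it Annals of Statistics} 48, 138--160.
\item Yin, L. \& Wang, X. (2014). Parametric sequential causal inference in point parametrization. arXiv preprint, November 2014.
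\end{description}

\pagebreak

\section*{Supplementary Material A}

Throughout, $v_s=0$ for $s>T$. Linear maps of $v$ are extended to complex vectors, and the inequalities carry over by taking real and imaginary parts.

\subsection*{Proof of Lemma \ref{lem} in Section 3.1}

Let $Y$ have a bounded conditional mean given $(\h_T,z_T)$. We have
$$
E(Y\mid\h_s,z_s)-E(Y\mid\h_s)=\varepsilon_s\theta_s(Y).
$$
The increments $E(Y\mid\h_{s+1})-E(Y\mid\h_s,z_s)$ and $Y-E(Y\mid\h_T,z_T)$ have conditional mean zero under every regime, because a regime changes only the assignment. Adding the increments gives
\begin{equation}\label{G}
E^{\ba}(Y)=E(Y)+\sum_{s=1}^TE^{\ba}\{\varepsilon_s\theta_s(Y)\}.
\end{equation}
Adding only those after $(\h_t,z_t)$ shows that the net effect of $z_t$ on $Y$ is
\begin{equation}\label{netY}
\theta_t(Y)+\sum_{s>t}\Big[E^{\mathbf 0}\{\varepsilon_s\theta_s(Y)\mid\h_t,z_t=1\}-E^{\mathbf 0}\{\varepsilon_s\theta_s(Y)\mid\h_t,z_t=0\}\Big].
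\end{equation}
By positivity, the distributions under regimes are absolutely continuous with respect to the observed ones. Each expectation in the two sums is therefore bounded by $\|\theta_s(Y)\|_\infty$. By (\ref{netY}) and backward induction, all net effects on $Y$ vanish if and only if all point effects on $Y$ vanish.

The variable $D(v)=\sum_tz_tg_t'v_t$ has net effects $g_t'v_t$ and point effects $\Delta_t(v)$. Also $E^{\ba}\{D(v)\}=\sum_tq_t(\ba)'v_t$. Taking $Y=y-D(\phi)$ proves the equivalence in (i), and (\ref{G}) then gives (\ref{sce}).

Taking $Y=D(v)$ in (\ref{G}) bounds the second term in (ii). From (\ref{netY}) we get $|g_t'v_t|\le2\sum_s\|\Delta_s(v)\|_\infty$ almost surely. Since $E(g_tg_t')$ is nonsingular and does not depend on $t$, this bounds the first term.

\subsection*{Proof of Theorem \ref{t1} in Section 3.2}

The series $C_t(\omega)$ and $A^j(\omega)=\sum_kA^j_k\omega^k$ converge for $|\omega|<1/\rho$. The matrix $A^0(0)=E\{e_t(1-e_t)g_tg_t'\}$ is positive definite, so the zeros of $\det A^0$ are isolated. Choose $R\in(1,1/\rho)$ such that there is no zero with $1<|\omega|\le R$. There are finitely many zeros with $|\omega|\le1$.

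Let $\mathcal O$ be the algebra of functions that are continuous on $|\omega|\le R$ and holomorphic inside, with the supremum norm $\|\cdot\|$. The random row $C_t$ belongs to $\mathcal O^K$, and $\|C_t\|\le C$ almost surely for all $t$.

{\it Step 1: division by $A^0$.} For a row $f\in\mathcal O^K$, consider $f\,{\rm adj}(A^0)$, where adj denotes the adjugate matrix. Let $\Lambda f$ list its Taylor coefficients at each zero of $\det A^0$ in the disc, of all orders below the multiplicity of that zero. By Cauchy's estimates, $\Lambda$ is a bounded linear map into a finite-dimensional space.

Suppose that $\Lambda f=0$. Then the singularities of $G=f(A^0)^{-1}$ are removable, so $G\in\mathcal O^K$. As $(A^0)^{-1}$ is bounded on $|\omega|=R$, the maximum principle gives $\|G\|\le C\|f\|$. Writing $G=\sum_kG_k\omega^k$, we have
\begin{equation}\label{div}
f=GA^0,\qquad |G_k|\le C\|f\|R^{-k}.
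\end{equation}

{\it Step 2: the remainder of $C_t$.} Let $M_t$ be the complex span of the vectors $\Lambda A^j$ with $j\in J_t$ and $j\ge1$. We claim that $\Lambda C_t\in M_t$ almost surely. Let $\lambda$ be a linear functional that vanishes on $M_t$. By (\ref{Ajk}) and the boundedness of $\Lambda$,
$$
E\{\psi_{j,t}\,e_t(1-e_t)\,\lambda(\Lambda C_t)\}=\lambda(\Lambda A^j)=0\qquad(j\in J_t,\ j\ge1).
$$
Completeness and $0<e_t<1$ give $\lambda(\Lambda C_t)=0$ almost surely. Finitely many such functionals define $M_t$, which proves the claim.

{\it Step 3: finitely many instruments.} The spaces $M_1\subset M_2\subset\cdots$ lie in a finite-dimensional space, so only finitely many of them are distinct. Each is spanned by finitely many of the vectors available when it first appears. Hence there is $m$ such that, for every $t$, the space $M_t$ is spanned by the $\Lambda A^j$ with $j$ in
$$
J_t^m=J_t\cap\{1,\ldots,m\}.
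$$
We may thus write $\Lambda C_t=\sum_{j\in J_t^m}\beta_j\Lambda A^j$, where $(\beta_j)$ is the solution of least norm and depends on $\h_t$. There are only finitely many different sets $J_t^m$, and $|\Lambda C_t|\le C$. Therefore $|\beta_j|\le C$, uniformly in $t$.

{\it Step 4: conclusion.} Apply (\ref{div}) to $f=C_t-\sum_j\beta_jA^j$ and compare the coefficients of $\omega^k$. We obtain
$$
c_{t,k}=\sum_{j\in J_t^m}\beta_jA^j_k+\sum_{l=0}^kG_lA^0_{k-l},\qquad|G_l|\le CR^{-l}.
$$
Multiplying by $v_{t+k}$ and summing over $k$ gives, almost surely,
$$
\Delta_t(v)=\sum_{j\in J_t^m}\beta_j\bar\Delta^j_t(v)+\sum_{l=0}^{T-t}G_l\bar\Delta^0_{t+l}(v).
$$
This proves (\ref{key}).

The first inequality in (\ref{equiv}) is immediate. The second follows from (\ref{key}) and Young's inequality for convolutions. For the third, the Cauchy--Schwarz inequality gives
$$
|\bar\Delta^j_t(v)|^2\le\sup|\psi_j|^2\,E\{e_t(1-e_t)\Delta_t(v)^2\},
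$$
and $\sum_j\sup|\psi_j|^2$ is finite.

\subsection*{Proof of Theorem \ref{t2} in Section 3.3}

(i) By the Cauchy--Schwarz inequality and (\ref{equiv}),
\begin{equation}\label{l1}
\sum_t\|\Delta_t(v)\|_\infty\le CT^{1/2}\|v\|_T .
\end{equation}
The assertion follows from Lemma \ref{lem}(ii).

(ii) For every mechanism, the bound $|c_{t,k}|\le C\rho^k$ and Young's inequality give
\begin{equation}\label{easy}
\|v\|_T\le C|v|.
\end{equation}
Hence $V_T(\ell)\ge c|\ell|^2$. It remains to prove $|v|\le C\|v\|_T$.

Suppose that $|\omega|\le1$ and $C_t(\omega)u=0$ almost surely for all $t$. For $v_t=\omega^{t-1}u$, $t\le T$, we then have
\begin{equation}\label{wave}
\Delta_t(v)=-\sum_{k>T-t}\omega^{t-1+k}c_{t,k}u,\qquad \sum_t\|\Delta_t(v)\|_\infty\le C|\omega|^T|u|.
\end{equation}
Lemma \ref{lem}(ii) gives $|u|=|v_1|\le C|\omega|^T|u|$ for all $T$. If $|\omega|<1$, this forces $u=0$. If $|\omega|=1$, then $u=0$ because the mechanism is not resonant.

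By completeness and positivity, $A^j(\omega)u=0$ for all $j$ implies $C_t(\omega)u=0$ almost surely for all $t$. So at each of the finitely many zeros of $\det A^0$ in the disc, finitely many of the $A^j(\omega)$ already have no common null vector. Hence there is $m_1$ such that the matrix $A(\omega)$ obtained by stacking $A^0(\omega),\ldots,A^{m_1}(\omega)$ has rank $K$ throughout $|\omega|\le R$.

The $K\times K$ minors of $A$ thus have no common zero. Finitely many functions in $\mathcal O$ without a common zero have a linear combination, with coefficients in $\mathcal O$, that equals one (Rudin 1987, Theorem 18.18). Combining the adjugates of the square submatrices with these coefficients gives a matrix $H=\sum_lH_l\omega^l$ over $\mathcal O$ with $HA=I$. Its coefficients satisfy $|H_l|\le CR^{-l}$.

For $t>m_1$ all the instruments $0,\ldots,m_1$ are available. Let $\bar\Delta_t(v)$ stack their averaged point effects. Comparing coefficients in $HA=I$ yields
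$$
v_t=\sum_{l=0}^{T-t}H_l\bar\Delta_{t+l}(v)\qquad(t>m_1).
$$
By Young's inequality and (\ref{equiv}), $\sum_{t>m_1}|v_t|^2\le C\|v\|_T^2$. For $t\le m_1$ we use
$$
v_t=(A_0^0)^{-1}\Big\{\bar\Delta^0_t(v)-\sum_{k\ge1}A^0_kv_{t+k}\Big\}
$$
at most $m_1$ times, going backward. Since $m_1$ does not depend on $T$, we obtain $|v|\le C\|v\|_T$.

(iii) Let $(\omega,u)$ be as in the definition of resonance, with $|u|=1$. Put $\tau_t=\max\{0,1-(t-1)/T\}$ and $v_t=\tau_t\omega^{t-1}u$. Subtracting $\tau_t\omega^{t-1}C_t(\omega)u=0$ from (\ref{Delta}), we find
$$
|\Delta_t(v)|=\Big|\sum_{k\ge0}(\tau_{t+k}-\tau_t)\omega^{k}c_{t,k}u\Big|\le\frac CT\sum_kk\rho^k .
$$
So the real and imaginary parts of $v$ both have $\|\cdot\|_T^2\le C/T$. As $v_1=u$, one of them has a nonzero component at time 1 that does not depend on $T$. This proves (iii).

(iv) Let each $v_t$ select the constant component of $g$. Then $\ell'v=T$, and $\|v\|_T^2\le CT$ by (\ref{easy}).

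\subsection*{Proof of Proposition \ref{p1} in Section 3.3}

For real $v$, let $\ba$ treat exactly when $g_t'v_t>0$, and let $\bb$ treat exactly when $g_t'v_t<0$. Under both regimes the distribution of $g_t$ dominates $\nu$ for $t\ge2$. Hence
$$
\sum_t\{q_t(\ba)-q_t(\bb)\}'v_t\ge\sum_{t=2}^T\int|g'v_t|\,\nu(dg)\ge c\sum_{t=2}^T|v_t|.
$$
Suppose that the mechanism is resonant. Apply this inequality to the real and imaginary parts of $v_t=\omega^{t-1}u$. Lemma \ref{lem}(ii) and (\ref{wave}) give $c(T-1)|u|\le C|u|$ for all $T$, a contradiction.

\subsection*{Proof of Theorem \ref{t3} in Section 4.2}

For large $N$ we have $L\ge m$. Write $\bA=\bA_L$, and let $\delta$ be the operator norm of $\hat\bA-\bA$.

{\it Step 1: the error in $\hat\bA$.} Consider a coefficient $A^j_k$ that occurs in $\bA$, with $k\le L$. First use $e$ in place of $\hat e$ in its estimate, which is then unbiased. The summands are bounded by $C/(j+1)$, and each depends on at most $r+2L+1$ consecutive periods. Each unit supplies at least $\max(1,T-2L)$ of them.

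By (A3), the covariance of two summands whose periods are $l\ge1$ apart is at most $C\rho^l/(j+1)^2$. The average within a unit therefore has variance at most $CL/\{T(j+1)^2\}$. For $T\le4L$ this follows from boundedness alone. Replacing $e$ by $\hat e$ changes the estimate by at most $C\sup|\hat e-e|/(j+1)$.

The part of $\hat\bA-\bA$ at lag $k$ has operator norm at most $(\sum_j|\hat A^j_k-A^j_k|^2)^{1/2}$, where the sum is over the coefficients that occur. The lags beyond $L$ contribute at most $C\rho^L\le C(NT)^{-1/2}$. Averaging over units, summing over lags and using (\ref{ehat}), we obtain
\begin{equation}\label{del}
\delta=O_p\{L^{3/2}(NT)^{-1/2}\}=O_p\{\log^3(NT)\,(NT)^{-1/2}\}.
\end{equation}

{\it Step 2: stability.} Lemma \ref{lem}(ii), (\ref{l1}) and (\ref{equiv}) give $|v|\le CT|\bA v|$ for every mechanism. Without resonance, Theorem \ref{t2}(ii) and (\ref{equiv}) give $|v|\le C|\bA v|$. By (\ref{del}), $\delta=o_p(1)$ whatever $T$ is, and $T\delta=o_p(1)$ if $T(\log N)^6/N\to0$. Under either hypothesis, with probability tending to one,
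$$
|\hat\bA v|\ge|\bA v|/2\ge c\|v\|_T\quad\mbox{for all }v.
$$
On this event put $b=\hat\bA(\hat\bA'\hat\bA)^{-1}\ell$, which depends only on the first half of the sample. Then
\begin{equation}\label{err}
\ell'(\hat\phi-\phi)=b'(\hat\Theta-\hat\bA\phi),\qquad|b|^2=\sup_{v\neq0}\frac{(\ell'v)^2}{|\hat\bA v|^2}\le CV_T(\ell).
\end{equation}

{\it Step 3: the sampling error.} Let $\Theta$ be computed like $\hat\Theta$ but with the true $e$, so that $E(\Theta)=\bA\phi$. Let $\psi_t$ stack the instruments used at time $t$, and let $b_t$ be the corresponding block of $b$. The variables $\varepsilon_tb_t'\psi_t$ are martingale differences. Given the first half, (A4) yields
$$
{\rm var}(b'\Theta)\le\frac{C\sigma^2}NE\Big(\sum_t\varepsilon_tb_t'\psi_t\Big)^2\le\frac{C\sigma^2|b|^2}N .
$$
Moreover, $|\hat\Theta-\Theta|$ is at most $CT^{1/2}\sup|\hat e-e|$ times the sample mean of $|y|$, and this product is $O_p(\sigma N^{-1/2})$. Inserting both bounds into (\ref{err}),
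\begin{equation}\label{fin}
\ell'(\hat\phi-\phi)=V_T(\ell)^{1/2}\,O_p(\sigma N^{-1/2}+\delta|\phi|).
\end{equation}

{\it Step 4: the size of $\phi$.} By (A4) and (\ref{net}), $|g_t'\phi_t|\le2\sigma$. So $|\phi_t|\le C\sigma$ and $|\phi|\le C\sigma T^{1/2}$. If $T(\log N)^6/N\to0$, then eventually $T\le N$, and (\ref{del}) and (\ref{fin}) give the assertion.

Without resonance there is a better bound. Put $W=\sum_t\varepsilon_t\theta_t(y)$. Then
$$
\|\phi\|_T^2=E(W^2)=E(yW)\le\sigma\|\phi\|_T,
$$
so $|\phi|\le C\|\phi\|_T\le C\sigma$. The last factor in (\ref{fin}) becomes
$$
O_p\big[\sigma N^{-1/2}\{1+T^{-1/2}\log^3(NT)\}\big].
$$
The expression in braces is at most $C(\log N)^3$ for all $T$, and at most $C$ if $T\ge(\log N)^6$. This proves the theorem.

Finally, $V_T^{1/2}$ is a norm in $\ell$. For a component of $\sum_t\phi_t$ it is therefore at most $CT^{3/2}$, and at most $CT$ without resonance. With $|\phi_t|\le C\sigma$, the theorem gives $\sum_t\hat\phi_t=O_p(\sigma T)$ under either hypothesis, as used in Section 4.2.

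\subsection*{Proof of Theorem \ref{t4} in Section 4.2}

Choose $v$ with $\|v\|_T=1$ and $\ell'v=V_T(\ell)^{1/2}$, and put $W=\sum_t\varepsilon_t\Delta_t(v)$. Then $E(W^2)=1$ and $\theta_t(W)=\Delta_t(v)$. By (\ref{l1}), $|W|\le C_0T^{1/2}$ for a constant $C_0\ge2$. Put $\lambda=C_0^{-1}\max(N,T)^{-1/2}$.

Keep the mechanism, and let $y=\pm\sigma$ have conditional probabilities $1/2$ under $P_0$ and $(1\pm\lambda W)/2$ under $P_1$. Both distributions satisfy (A4). Both arise from potential outcomes without unmeasured confounders, since each variable can be generated from its past and an independent random disturbance. By Lemma \ref{lem}(i) they satisfy (A2), with $\phi=0$ and $\phi=\sigma\lambda v$ respectively.

The $\chi^2$ divergence of $P_1^N$ from $P_0^N$ is $(1+\lambda^2)^N-1\le e^{1/4}-1<1$. Their total variation distance is thus at most $1/2$. So under one of them any estimate errs by at least $\sigma\lambda V_T(\ell)^{1/2}/2$ with probability at least $1/4$.

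For a single component, let $v$ instead be the corresponding unit vector. Then $|W|\le C_0$ for a constant $C_0\ge2$, because $|c_{t,k}|\le C\rho^k$. The same argument applies with $\lambda=(2C_0)^{-1}N^{-1/2}$.

\subsection*{Proof of Theorem \ref{t5} in Section 4.3}

(i) Here $\phi=0$. The equations (\ref{gest}) are linear, so a component $\ell'\tilde\phi$ of $\tilde\phi_1$ has influence function $\sum_tb_t'\Psi_t\varepsilon_t(y-f_t)$. The vectors $b_t$ are nonrandom and satisfy
$$
\ell'v=\sum_tb_t'\bar\Delta^\Psi_t(v)\ \mbox{ for all }v,\qquad\bar\Delta_t^\Psi(v)=E\{\Psi_te_t(1-e_t)\Delta_t(v)\}.
$$
Let $Q_t=E\{e_t(1-e_t)\Psi_t\Psi_t'\}$. Since $y$ has mean zero and is independent of the other variables, the asymptotic variance is at least $\sigma^2\sum_tb_t'Q_tb_t$. The vector $\bar\Delta^\Psi_t(v)$ lies in the range of $Q_t$, and there are only finitely many different $Q_t$. The Cauchy--Schwarz inequality therefore gives
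$$
|\ell'v|^2\le C\Big(\sum_tb_t'Q_tb_t\Big)\sum_t|\bar\Delta^\Psi_t(v)|^2 .
$$
Take $v_t=\omega^{t-1}u$ with $|u|=1$. As $A^\Psi(\omega)u=0$, the calculation in (\ref{wave}) gives $|\bar\Delta^\Psi_t(v)|\le C|\omega|^T\rho^{T-t}$. Summing over the $K$ components of $\phi_1$, we find $1\le C|\omega|^{2T}\sigma^{-2}\,{\rm tr}\,\Sigma_T$.

(ii) By the argument principle, the winding number counts the zeros of $\det A^0$ in $|\omega|<1$. The origin is not a zero, so (i) applies if the winding number is nonzero. If it is zero, then $(A^0)^{-1}=\sum_kH_k\omega^k$ is holomorphic in a neighbourhood of the closed unit disc, and the $H_k$ decay geometrically. The influence function of $\tilde\phi_1$ is $\sum_{k=0}^{T-1}H_kg_{1+k}\varepsilon_{1+k}y$. Hence
$$
\Sigma_T=\sigma^2\sum_{k=0}^{T-1}H_kA^0_0H_k',
$$
which is bounded in $T$.

\end{document}
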